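# Exact Trajectory Synthesis for Sampled Double Integrators: Decidable on a Line, Undecidable in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based symbolic control searches for a finite or periodic run of a linear system that satisfies a temporal logic formula. We determine when such a search can be made exactly complete for the sampled double integrator with bounded inputs. The data are rational, and predicates and state constraints are strict linear inequalities checked at the sampling instants. With one axis, synthesis is decidable for all linear temporal logic formulas, and the set of feasible initial states is semilinear and computable. Periodic runs do not suffice, but a periodic run plus one geometrically decaying term always does. The same holds for every controllable two-state system that meets a bounded-saturation condition. With two axes, synthesis is undecidable, already for one fixed reach-avoid task whose safe set is a disconnected union of open polygons in position space. The decision procedure is not claimed to be efficient.

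## I. Introduction

Symbolic control turns a temporal logic task into an input sequence for a dynamical system. A widely used approach chooses a sequence of polytopes with a combinatorial solver and fits a trajectory to it by linear programming (LP) [1]–[4]. If the task has a deadline, there are finitely many sequences to try. Without a deadline, a complete method needs a finite form for its solutions and a rule for declaring that none exists.

Rodrigues da Silva, Kurtz and Lin [1] pursue this goal for Temporal Logic over Reals (RTL), whose atoms are strict linear inequalities. Their first two experiments use the sampled double integrator, on a line and in a planar maze. Their completeness argument allows a tolerance in the dynamics and assumes that solutions are finite or periodic. It leaves open whether the exact problem can be decided for either plant.

We answer this question for both, with strict state constraints and with predicates checked at the sampling instants.

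- **One axis (Theorem 1).** Consider a controllable two-state system with bounded saturation (Assumption 1), such as the one-axis double integrator. For every formula, the feasible initial states form a computable semilinear set. Each of them has a solution consisting of a prefix, a periodic part and one geometrically decaying correction.
- **Two axes (Theorem 2).** There is a fixed planar reach-avoid task, with polygonal position predicates only, for which feasibility of a rational initial state is undecidable. Its safe set is disconnected, so the vehicle moves as if on stepping stones.

The first result needs no robustness margin and no finite bisimulation. The second shows that the usual mixed-integer formulation of planar obstacle avoidance [4] has no computable sufficient horizon.

Section II discusses earlier work, Section III states the problem, and Section IV outlines the arguments. Sections V and VI develop the decision procedure, and Section VII assembles it. Section VIII treats planar motion planning, and Section IX concludes.

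## II. Related Work

Existing completeness results restrict the predicates, the dynamics or the meaning of completeness. Tabuada and Pappas [5] obtain finite bisimulations of controllable linear systems for predicates adapted to the Brunovsky form. The language-guided method of [6] accepts general linear predicates for co-safe formulas and computes feasible initial states by iterative refinement. Liu [7] decides sampled-data problems up to a robustness gap. Kurtz and Lin [8] prove completeness for co-safe motion planning through graphs of convex sets. We know of no earlier exact procedure for a double integrator with bounded input, arbitrary strict state predicates and all unbounded formulas.

Exact questions are difficult even without obstacles. Fijalkow et al. [9] show that reachability with polytopic inputs is as hard as the Positivity Problem, and decide it under spectral assumptions. Model checking is decidable for three-dimensional linear systems without inputs [10]. Termination from all initial states was recently shown decidable for one closed convex transition polyhedron over the reals [11]. Our problem has a given initial state and a nonconvex specification. In continuous time, Canny, Rege and Reif [12] give an exact algorithm for time-optimal planar motion with coordinatewise bounds. Theorem 2 concerns the sampled model and does not conflict with it.

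Several ingredients have precedents.

- Deforming a path until it touches a constraint is standard in exact motion planning [12], [13].
- Propagation of intervals underlies the analysis of planar differential inclusions [14].
- Bounding the number of intervals in a reachable set, and then defining that set in real arithmetic, is used for continuous one-counter automata [15].
- The last step of Proposition 4 is a one-variable case of Ramsey quantifier elimination [16].
- Damped lassos resemble geometric nontermination arguments [17].
- Simulating machines by piecewise affine maps is classical [18], and hybrid automata are known to remain undecidable with open constraints [19].

## III. Preliminaries

### A. System

We consider
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
with full-dimensional bounded polytopes $\mathcal X$ of states and $\mathcal U$ of inputs. All data are rational, $B$ has full column rank, and norms are maximum norms. A *trajectory* is any finite or infinite solution of (1). A *run* is an infinite trajectory with $x_k\in\operatorname{int}\mathcal X$ and $u_k\in\mathcal U$. Thus the state constraint is strict, whereas [1] takes it closed.

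In suitable units, the sampled double integrator with $d$ axes is
$$p_{k+1}=p_k+v_k+\tfrac12u_k,\qquad v_{k+1}=v_k+u_k,\qquad \|u_k\|\le1,\tag{2}$$
where $p_k,v_k,u_k\in\mathbb R^d$.

**Assumption 1 (bounded saturation).** There is $N\ge3$ with the following property. Every $N$-step trajectory with states in $\mathcal X$ and inputs in $\mathcal U$ has the same first and last states as some $N$-step trajectory with inputs in $\operatorname{int}\mathcal U$. The latter may leave $\mathcal X$.

**Proposition 1.** *Let $n=2$, let $(A,B)$ be controllable, and let the eigenvalues of $A$ be real and positive. If no $(x,u)\in\mathcal X\times\partial\mathcal U$ satisfies $x=Ax+Bu$, then Assumption 1 holds.*

*Proof.* Suppose the property fails for some $N$-step trajectory. Then $x_N-A^Nx_0$ lies on the boundary of $\sum_{j<N}A^jB\,\mathcal U$. So there is $c\ne0$ such that each $u_k$ maximizes $c^\top A^{N-1-k}Bu$ over $\mathcal U$.

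For vertices $u,u'$ of $\mathcal U$, the sequence $c^\top A^jB(u-u')$ has the form $a\lambda^j+b\lambda'^j$ or $(a+bj)\lambda^j$. Its sign in $\{-,0,+\}$ changes at most twice. Hence the maximizing face changes a number of times that is bounded independently of $N$. By controllability, that face is not all of $\mathcal U$ at two consecutive steps.

If the property fails for every $N$, the inputs therefore stay in one proper face for arbitrarily long stretches. Averaging (1) over these stretches and passing to a limit gives an equilibrium in $\mathcal X\times\partial\mathcal U$. ∎

Equilibria of (2) require $u=0$. So the one-axis double integrator satisfies Assumption 1 for every $\mathcal X$.

### B. Linear Temporal Logic over Reals

A *literal* is a strict inequality $c^\top x+b>0$. As in [1], its negation is the opposite strict inequality. Formulas are built from literals with $\wedge$, $\vee$, until ($\mathbf U$) and release, with their usual meaning on sequences of samples. Theorem 1 also allows the next operator.

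Translate the formula into a Büchi automaton whose letters are sets of literals [20]. Replace each letter by its *guard*, the set of $x\in\operatorname{int}\mathcal X$ at which all its literals hold. Formulas are monotone in their literals. Hence a run satisfies the formula if and only if the automaton has an accepting path whose $k$-th guard contains $x_k$. For $n=2$, the nonempty guards are bounded open convex polygons.

A set is *semilinear* if it is a Boolean combination of rational half-spaces. By quantifier elimination [21], every set that is first-order definable in $(\mathbb R,+,<)$ with rational coefficients is semilinear, and such a description can be computed.

**Remark 1.** The model in [1] also restricts consecutive samples to equal or adjacent cells of the predicate partition. We do not impose this. For open cells it can be built into the automaton, so Theorem 1 covers that variant. Theorem 2 is proved only without the restriction.

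### C. Problem Formulation

**Problem 1.** Given a system, a formula $\varphi$ and a rational state $\bar x$, decide whether some run from $\bar x$ satisfies $\varphi$, and if so describe one.

Let $W$ be the set of all real initial states that have a satisfying run.

**Example 1.** Take (2) with $d=1$ and the formula $\square(v>0)$. Position increases strictly, so no satisfying run is eventually periodic. Yet from an interior state with small $v_0>0$, the run with $v_k=2^{-k}v_0$ satisfies the formula.

**Definition 1.** A *damped lasso* is a finite prefix followed by the blocks
$$\xi^*+\rho^{\,j}(\xi-\xi^*),\qquad j=0,1,2,\dots\tag{3}$$
Here $0<\rho<1$, the trajectory $\xi^*$ leads from a state $x^*$ back to $x^*$, and $\xi$ is a trajectory of the same length from the last state $x$ of the prefix to $x^*+\rho(x-x^*)$.

Consecutive blocks have matching endpoints. An ordinary lasso is the case $\xi=\xi^*$.

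## IV. Overview

For two states, we deform any satisfying run so that, at bounded intervals, a sample lies on one of finitely many fixed lines. One real number then carries all information from past to future. The relation between consecutive numbers is an open polygon.

Such relations cannot keep intervals thin for long. An interval stays thin only near polygon vertices, and there its width grows on a logarithmic scale. Reachable sets therefore have boundedly many components, which makes them definable in linear arithmetic.

With two axes there is room for two registers and a checksum. Every departure from an intended computation adds to the checksum, which grows faster than errors in the registers. A run that survives must therefore have computed correctly, although every constraint on it is strict.

## V. Reduction to One Variable

In Sections V–VII, $n=2$, the pair $(A,B)$ is controllable, and Assumption 1 holds.

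**Definition 2.** A *scalar graph* is a finite directed multigraph with some accepting nodes, in which each edge carries the interior $S$ of a rational convex polygon in $\mathbb R^2$. A *configuration* is a pair $(i,s)$ of a node and a real number. It can move to $(j,s')$ along an edge from $i$ to $j$ if $(s,s')\in S$. An infinite path of configurations is *accepting* if it visits accepting nodes infinitely often.

### A. Construction

By compactness, the inputs supplied by Assumption 1 can be taken at distance more than a fixed rational $r>0$ from $\partial\mathcal U$. For given $N$ and $r$ this is a sentence of linear arithmetic, so a suitable pair can be found by search.

Since $N\ge3$, there is a nonzero rational $N$-step trajectory $d_0$ from $0$ to $0$. Scale it so that its inputs have norm less than $r$. Let $\Delta$ be the largest norm of its states, which is positive because $B$ is injective.

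Let $\mathcal L$ consist of the lines that carry the sides of the guards, together with the lines meeting $\mathcal X$ on which one coordinate is a multiple of $\Delta$. Describe each line by an affine equation $g=0$, taking both signs of $g$. Fix a rational affine parametrization $\ell_g$ of the line and a vector $n_g$ along which $g$ increases.

For an automaton path $w$ with guards $P_0,\dots,P_{L-1}$, let $R_w$ be the set of endpoint pairs $(x_0,x_L)$ of trajectories with $x_k\in P_k$ and $u_k\in\mathcal U$ for $k<L$. This set is bounded, convex and semilinear.

Let $S(g,w,g')$ be the set of $(s,s')$ such that $R_w$ contains every pair $(x,x')$ close enough to $(\ell_g(s),\ell_{g'}(s'))$ with $g(x)>0$ and $g'(x')>0$. It is open, bounded, convex and definable. So it is empty or the interior of a computable rational polygon.

The nodes of our scalar graph are triples consisting of an automaton state, a function $g$ and a bit. Each path $w$ of length $2$ to $2N+2$ gives edges between the corresponding nodes, with labels $S(g,w,g')$. The bit of the target records whether $w$ visits an accepting state, and nodes with this bit set are accepting.

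A configuration is *initial for* $\bar x$ if it is obtained in the same way from a path $w$ that starts in an initial automaton state, with the first endpoint fixed at $\bar x$ in place of a line. This relation between states and configurations is also definable.

### B. Correctness

A finite path of configurations from $s$ to $s'$, with concatenated automaton path $w$, satisfies
$$\big(\ell_g(s)+t\,n_g,\ \ell_{g'}(s')+t'n_{g'}\big)\in R_w\quad\text{for all small }t,t'>0.\tag{4}$$
To see this, displace each intermediate point by an amount small enough for both adjacent edges.

**Proposition 2.** *A state $\bar x$ belongs to $W$ if and only if some configuration that is initial for $\bar x$ has an accepting path.*

*Proof.* An accepting path of configurations gives a satisfying run by the same displacement argument. Conversely, fix a satisfying run and an accepting automaton path for it.

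*Step 1: interior inputs.* On each block of $N$ steps, mix the run with the trajectory from Assumption 1, giving the latter a small positive weight. The endpoints of the block do not move, and the open guards still hold. All inputs now lie in $\operatorname{int}\mathcal U$.

*Step 2: a direction of deformation.* Cut the run into blocks of $N+4$ steps, and let $\xi$ be the middle $N$ steps of a block. Let $\xi'$ have the same endpoints as $\xi$ and inputs at distance more than $r$ from $\partial\mathcal U$. Both $\xi'+d_0$ and $\xi'-d_0$ have interior inputs. One of them differs from $\xi$ by at least $\Delta$ in some state coordinate. Call this difference $d$. It has zero endpoints, and $\xi+td$ has interior inputs for $0\le t\le1$.

*Step 3: general position.* By controllability, any small perturbation of $\xi$, including its endpoints, can be absorbed in the two steps on either side. The conclusion of Step 2 persists with the same $d$.

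Consider the finitely many functions $g(x_k)$, for lines of $\mathcal L$, on the space of $N$-step trajectories. They are affine and nonconstant. Two nonproportional ones vanish together on a set of codimension at least two. We may therefore perturb $\xi$ so that none vanishes at $\xi$, and no two nonproportional ones vanish at the same point of $\xi+\mathbb Rd$.

*Step 4: first contact.* As $t$ goes from $0$ to $1$, some state of $\xi+td$ moves by at least $\Delta$. It meets a grid line or a side of its guard. Stop at the first $t$ at which one of the functions vanishes, say $g(x_m)$, with the sign of $g$ chosen so that it was positive before. Every guard inequality in the block is now strict, or is a positive multiple of $g(x_m)$.

Since $[A\ B]$ has full row rank, trajectories can be prolonged in both directions. So each such proportionality holds on every trajectory defined at the two times involved.

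*Step 5: the path.* Do this in every block. Consecutive contact times are between $6$ and $2N+2$ steps apart. Consider the piece between contacts with $g$ and $g'$. By controllability, every nearby pair of endpoints $(x,x')$ is joined by a nearby trajectory, whose inputs are still interior. If $g(x)>0$ and $g'(x')>0$, that trajectory satisfies all guards by Step 4. Hence the parameters of the two contact points lie in $S(g,w,g')$.

The piece before the first contact is treated in the same way. The resulting path is accepting because the automaton path is unchanged. ∎

## VI. Analysis of Scalar Graphs

Let $\operatorname{Reach}(i,s)$ be the set of configurations reachable from $(i,s)$ in at least one step. At each node it is an open subset of $\mathbb R$. Its *components* are the maximal open intervals, each taken together with its node. We write $S(I)$ for the image of a set $I$ under a relation $S$.

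### A. Reachable Sets

**Proposition 3.** *From a scalar graph one can compute $M$ such that every set $\operatorname{Reach}(i,s)$ has at most $M$ components.*

*Proof.* The image of an interval under an edge is an interval or is empty. Draw an arrow from a component $I$ to a component $I'$ if some edge maps $I$ to a nonempty subset of $I'$. With $E$ edges, each component has at most $E$ outgoing arrows. Every component can be reached along arrows from one of at most $E$ components that contain the immediate successors of $(i,s)$.

It suffices to compute a bound $K$ on the number of members of an arrow path without repetition. Then $M=E+E^2+\dots+E^K$ works.

Call a number *special* if it is a coordinate of a vertex of one of the polygons. Let $\gamma$ be the least distance between distinct special numbers. On the horizontal extent of a polygon $S$, the length of $S(t)$ is a positive concave function of $t$. We can therefore compute $\varepsilon>0$ such that, for each $S$, this length is below $\varepsilon$ only on at most two separated *end intervals*, on each of which
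$$S(t)=\alpha'+|t-\alpha|\cdot(a,b),\qquad a<b.\tag{5}$$
Here $(\alpha,\alpha')$ is the leftmost or rightmost vertex. We also choose $\varepsilon$ so small that $t$ is within $\gamma/3$ of $\alpha$ and $S(t)$ is within $\gamma/3$ of $\alpha'$.

Call a component *ordinary* if it is shorter than $\varepsilon$ and its closure contains no special number. Components at one node are disjoint and lie in a fixed bounded interval. So the number of components that are not ordinary has a computable bound $K_0$.

Consider an arrow from an ordinary $I$ to an ordinary $I'$, given by $S$. The interval $I$ meets the horizontal extent of $S$ and contains no special number, so it lies inside that extent. Every $S(t)$ with $t\in I$ is shorter than $\varepsilon$, so $I$ lies in one end interval. Moreover $0\notin[a,b]$, since otherwise $\alpha'$ would be in the closure of $I'$. Put $a_*=\min(|a|,|b|)$ and $b_*=\max(|a|,|b|)$.

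Let $(\delta^-,\delta^+)$ be the range of distances from $\alpha$ to points of $I$. By (5), the range of distances from $\alpha'$ to points of $I'$ contains
$$(a_*\delta^-,\ b_*\delta^+).\tag{6}$$
There are finitely many pairs $(a_*,b_*)$. Compute $\theta,\Gamma>1$ such that $b_*/a_*\ge\theta$ and $1/\Gamma\le a_*<b_*\le\Gamma$ for all of them.

Now follow a path $I_0,I_1,\dots$ of ordinary components. The number $\alpha'$ of one arrow equals the number $\alpha$ of the next, because both are within $\gamma/3$ of a common point. Thus each $I_k$ lies on one side of a well-defined special number, at distances $(\delta_k^-,\delta_k^+)$. By (6), $\delta_k^+/\delta_k^-\ge\theta^k$.

Let $D$ be the number of triples (node, special number, side), and choose $k_0$ with $\theta^{k_0}>\Gamma^D$. Among $I_{k_0},\dots,I_{k_0+D}$, two components $I_k,I_l$ with $k<l$ have the same triple. By (6),
$$\delta_l^-\le\Gamma^D\delta_k^-<\delta_k^+,\qquad \delta_l^+\ge\Gamma^{-D}\delta_k^+>\delta_k^-.$$
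So they intersect and are the same component.

A path without repetition thus has at most $k_0+D$ consecutive ordinary members. We may take $K=(K_0+1)(k_0+D+1)$. ∎

### B. Infinite Paths

**Proposition 4.** *The reachability relation of a scalar graph is semilinear and computable. So is the set of configurations that have an accepting path.*

*Proof.* By Proposition 3, $\operatorname{Reach}(i,s)$ is the least set that contains the successors of $(i,s)$, is closed under successors, and consists of at most $M$ bounded open intervals at each node. Quantifying over the endpoints of such sets gives a first-order definition of reachability.

Fix an accepting node $i$, and let $T$ be the reachability relation from $i$ to $i$. It is transitive, open, bounded and semilinear. For a number $z$ and a side, left or right, let $G$ be the set of $t$ such that $T(t)$ contains an interval adjacent to $z$ on that side. We claim that $s_0$ starts an infinite chain $s_0\,T\,s_1\,T\,s_2\cdots$ if and only if, for some $z$ and some side,
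$$s_0\in G\quad\text{and}\quad G\text{ accumulates at }z\text{ from that side}.\tag{7}$$

Given (7), every $t\in G$ has a successor in $T(t)\cap G$, so a chain exists.

Conversely, by transitivity we may assume that $s_1,s_2,\dots$ is constant or strictly monotone. Let $z$ be its limit. If it is constant, (7) follows from openness of $T$. Otherwise each $T(s_k)$ is a finite union of intervals that contains a sequence tending to $z$ from one side. Hence every $s_k$ lies in $G$, and (7) holds.

Condition (7) is first-order. A configuration has an accepting path exactly when it can reach some $(i,s_0)$ with $i$ accepting and $s_0$ satisfying (7). ∎

### C. One Cycle Suffices

For a path $c$ of edges, let $S_c$ be the composition of their relations.

**Proposition 5.** *Suppose that a path from $(i,s_0)$ visits the node $i$ infinitely often. Then there are a cycle $c$ at $i$, numbers $s$ and $z$, and a rational $\rho\in(0,1)$ such that $(i,s)$ is reachable from $(i,s_0)$ and*
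$$\big(s,\ z+\rho(s-z)\big)\in S_c,\qquad (z,z)\in\overline{S_c}.\tag{8}$$

*Proof.* By Proposition 4, there is a finite list of rational affine functions of $s$ whose values include all endpoints of components of $\operatorname{Reach}(i,s)$. If $s$ is irrational, each endpoint $e$ has a unique expression $e=a_es+b_e$ with $a_e,b_e$ rational. We count endpoints together with their component and side.

*Claim.* If $s$ is irrational, each irrational endpoint $e$ of a component is the corresponding endpoint of a subinterval $S_c(s)$ of that component, for some path $c$ of length at most $2M$.

Define *derived* endpoints inductively. An endpoint of a component is derived if it is an endpoint of a subinterval $S(s)$, for one edge $S$. An endpoint $e'$ of $I'$ is also derived if there are a derived endpoint $e$ of some $I$ and an edge $S$ such that, for every subinterval $J\subseteq I$ ending at $e$, the image $S(J)$ is a subinterval of $I'$ ending at $e'$. A shortest derivation repeats no endpoint. So derived endpoints have the property in the claim.

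Let $\Omega$ be the set of irrational endpoints that are not derived. Move each $e\in\Omega$ into its component by $\tau|a_e|$, with $\tau>0$ small. The shrunken set still contains the successors of $(i,s)$. We check that it is still closed under successors.

The only case to consider is an image $S(I)\subseteq I'$ that extends to some $e'\in\Omega$, say as its upper endpoint. Then $e'$ is the maximum, over the relevant part of $\overline I$, of the concave upper boundary $F$ of $S$. Since $e'$ is irrational, a maximizer $e$ is irrational, and near it $F$ is affine with a rational slope $\kappa\ne0$. Therefore $e$ is an endpoint of $I$, the function $F$ decreases from $e$ into $I$, and $a_{e'}=\kappa a_e$.

If $e$ were derived, $e'$ would be too. So $e\in\Omega$, and moving $e$ lowers the maximum by $\tau|\kappa a_e|=\tau|a_{e'}|$, as required. Since $\operatorname{Reach}(i,s)$ is the least closed set containing the successors of $(i,s)$, the set $\Omega$ is empty. This proves the claim.

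Now take $z$ and $G$ as in (7), say with the left side. The set $G$ is a finite union of intervals. So every $s<z$ close enough to $z$ lies in both $G$ and $T(s_0)$. If one such $s$ satisfies $s\,T\,s$, then (8) holds with $z$ replaced by $s$.

Otherwise, consider the component of $T(s)$ that contains the points just left of $z$. Its lower endpoint $e(s)$ lies in $[s,z)$. For $s$ close to $z$, no constant function of the list takes a value in $[s,z)$. So $e(s)$ is irrational whenever $s$ is.

By the claim, $e(s)$ is then the lower endpoint of $S_c(s)$ for a cycle $c$ of length at most $2M$. One cycle serves for a sequence of values of $s$ tending to $z$, and hence $(z,z)\in\overline{S_c}$. For any of these values, $S_c(s)$ contains an open subinterval of $(s,z)$. That subinterval contains a point $z+\rho(s-z)$ with $\rho$ rational. ∎

## VII. Complete Trajectory Synthesis

Call a triple consisting of an initial automaton path, an accepting cycle at its end, and a rational $\rho\in(0,1)$ a *plan*. Its LP asks for a prefix from $\bar x$ and trajectories $\xi,\xi^*$ with the endpoint conditions of Definition 1. All inputs must lie in $\mathcal U$. The prefix and $\xi$ must satisfy their guards, and $\xi^*$ must satisfy the closures of the guards of the cycle. For a fixed plan, these are rational linear constraints, some of them strict.

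**Algorithm 1.**

1. Construct the scalar graph of Section V.
2. Compute $W$ by Propositions 2 and 4. If $\bar x\notin W$, return *no solution*.
3. Enumerate plans until the LP of one is feasible, and return the damped lasso given by a rational solution.

### A. Soundness and Completeness

**Theorem 1.** *Let (1) be a controllable two-state system that satisfies Assumption 1, with runs confined to $\operatorname{int}\mathcal X$. For every formula over strict linear predicates, $W$ is semilinear and computable. Every state of $W$ has a satisfying run that is a damped lasso, and Algorithm 1 solves Problem 1. In particular, this holds for the one-axis double integrator.*

*Proof.* Propositions 2 and 4 give the statement about $W$.

Any solution of the LP of a plan gives a satisfying run. Indeed, each state of a block (3) is a convex combination of a point of an open guard, with positive weight, and a point of its closure.

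Conversely, let $\bar x\in W$. Apply Proposition 5 at an accepting node that is visited infinitely often, and let $g$ be the function of that node. For small $t>0$ put $x=\ell_g(s)+t\,n_g$ and $x^*=\ell_g(z)$. By (4), a prefix leads from $\bar x$ to $x$ within the guards. By (4) with $t'=\rho t$, a trajectory $\xi$ follows the cycle from $x$ to $x^*+\rho(x-x^*)$.

Since $(z,z)\in\overline{S_c}$, there are trajectories along the cycle whose two endpoints both tend to $x^*$. A convergent subsequence gives $\xi^*$. So the LP of this plan is feasible. For rational $\bar x$ it has a rational solution, and Step 3 terminates. ∎

### B. Complexity and Scope

The bound $M$ can be very large, and Step 2 applies quantifier elimination to a formula whose size grows with $M$. We claim termination only. Step 3 does not use $M$ and can be run concurrently with Step 2.

**Remark 2.** The description of $W$ fails without Assumption 1. Take $A=\operatorname{diag}(2,3)$, $B=(1,1)^\top$, $|u|\le1$ and a large $\mathcal X$. The states that have a run form the set $\sum_{k\ge1}A^{-k}B[-1,1]$, which has infinitely many sides. A similar example appears in [9].

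**Remark 3.** Non-strict predicates change the problem. In (2), put $q_k=p_k-v_k/2$. The state is then equivalent to $(q_k,q_{k+1})$, and $u_k=q_{k+2}-2q_{k+1}+q_k$. The predicate $q_{k+1}=f(q_k)$ makes the plant iterate any rational piecewise affine self-map $f$ of $[0,\frac12]$. So the non-strict problem contains reachability for such maps, a question left open in [18].

## VIII. Planar Motion Planning

We now take (2) with $d=2$, and mark the axes by superscripts $\mathrm x$ and $\mathrm y$.

Fix a deterministic two-counter machine whose halting problem, as a function of the initial counters $(c_1,c_2)$, is undecidable [22]. Represent it by a directed graph of locations. Each edge increments a counter, decrements a counter that has just been tested positive, tests $c_i=0$, tests $c_i>0$, or does nothing. By adding idle edges, we may assume that in- and out-degrees are at most two and that the start location has no incoming edge. The halting location has no outgoing edge.

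We encode the counters by
$$r_1=2^{-c_1}/8,\qquad r_2=2^{-c_2}.\tag{9}$$
Each edge then multiplies $(r_1,r_2)$ by some $(h_1,h_2)\in\{\frac12,1,2\}^2$.

### A. One Round

A *round* consists of six steps. Its nominal inputs $\bar u_k$ follow the table below, where $*$ is a free value in $(-1,1)$. The table also assigns weights $\omega_k\in\mathbb R^2$ to a round with multipliers $(h_1,h_2)$.

| $k$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|---|
| $\bar u^{\mathrm x}_k$ | | $*$ | $*$ | $*$ | $-1$ | $1$ | $1$ | |
| $\bar u^{\mathrm y}_k$ | | $1$ | $-1$ | $-1$ | $*$ | $*$ | $*$ | |
| $\omega^{\mathrm x}_k$ | $17$ | $1$ | $-1$ | $1$ | $-1$ | $-1$ | $17h_2/7$ | $h_2/7$ |
| $\omega^{\mathrm y}_k$ | $-7$ | $7$ | $7$ | $-14h_1-3h_2$ | $-h_2$ | $h_2$ | $-h_2$ | $h_2$ |

Write a run as a nominal trajectory plus $\eta$ times a deviation, where $\eta>0$ will be small. From now on $(p_k,v_k,u_k)$ denotes the deviation. Define
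$$\nu_k=\tfrac12(\omega_k+\omega_{k+1}),\qquad \mu_k=\omega_{k+1}-2\omega_k+\omega_{k-1},$$
$$E_k=\omega_k\cdot v_k-(\omega_k-\omega_{k-1})\cdot p_k .$$
Substitution in (2) gives
$$E_{k+1}-E_k=\nu_k\cdot u_k-\mu_k\cdot p_k.\tag{10}$$
The following facts can be read from the table.

1. On the free axis $\nu_k$ vanishes. On the other axis it is nonzero, with the sign of $\bar u_k$. So the input bound implies $\nu_k\cdot u_k\le0$.
2. We have $\mu_0=(14,-14)$ and $E_0=v_0^{\mathrm x}+7v_0^{\mathrm y}+16p_0^{\mathrm x}-14p_0^{\mathrm y}$, whatever the multipliers.
3. The value $E_6$ is $h_2/7$ times the value $E_0$ of the next round.
4. The axis that is free at step $k$ has a nonzero coefficient in the next $\mu$. These coefficients are $4,-4,2,-4h_2,4h_2$ and, in the next round, $-14$.

We call the twelve numbers $\mu_k\cdot p_k$ and $-\nu_k\cdot u_k$, for $0\le k\le5$, the *slacks* of the round. A round is *exact* if $E_0$ and all slacks vanish. The *registers* at the start of a round are $r_1=p_0^{\mathrm x}-3v_0^{\mathrm x}$ and $r_2=v_0^{\mathrm x}$.

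**Proposition 6.** *After an exact round the registers are $(h_1r_1,h_2r_2)$. During the round, $p_3^{\mathrm x}=h_1r_1$ and $p_4^{\mathrm x}=h_1r_1+h_2r_2$.*

*Proof.* From $\mu_0\cdot p_0=0$ and $E_0=0$ we get
$$p_0^{\mathrm x}=p_0^{\mathrm y}=r_1+3r_2,\qquad v_0^{\mathrm x}=r_2,\qquad v_0^{\mathrm y}=-\tfrac27r_1-r_2.\tag{11}$$
The deviation $u^{\mathrm y}$ is zero for three steps, so $p_3^{\mathrm y}=r_1/7$ and $v_3^{\mathrm y}=v_0^{\mathrm y}$. Since $\mu_3=(2,-14h_1)$, it follows that $p_3^{\mathrm x}=h_1r_1$. By (10),
$$0=E_3=-v_3^{\mathrm x}-h_2v_3^{\mathrm y}+2p_3^{\mathrm x}-(14h_1+2h_2)p_3^{\mathrm y},$$
which gives $v_3^{\mathrm x}=h_2r_2$. The deviation $u^{\mathrm x}$ is zero in the last three steps, and the remaining statements follow. ∎

### B. Layout

A *track* is a finite directed graph whose vertices are rational nominal states $(\bar p,\bar v)$ and whose arcs are steps of (2). It is obtained by replacing each edge of the machine by a sequence of rounds. Edges that meet at a location share the state there. Two edges that enter the same location also share their last three steps.

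A track is *separated* if distinct vertices have distinct positions and, for each vertex with a successor, the square $\bar p+\bar v+[-\frac12,\frac12]^2$ contains no vertex positions other than those of its successors.

**Proposition 7.** *For every $L$ there is a separated track with at least $L$ rounds on each edge.*

*Proof.* Set the free inputs to $-\frac13$ on axis $\mathrm x$ and to $\frac13$ on axis $\mathrm y$. With initial position $0$ and velocity $(\frac56,\frac16)$, this gives an orbit of period six whose positions have norm less than $2$. We construct the track as this orbit plus a *guide* trajectory. Guide inputs must vanish in the saturated slots and have size less than $\frac23$ in the free slots.

Any position in the square of a vertex is within distance $1$ of a successor of that vertex. So it suffices to examine pairs of vertices at distance at most $1$. Their guide positions are within distance $5$, and within distance $1$ if the two vertices have the same index in their rounds.

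*Locations.* Near a location, take it as the origin of space and time. All guides there have $\mathrm y$-position $20k$, so only vertices with the same $k$ can be close. For $-3\le k\le0$ the guide has zero $\mathrm x$-position and $\mathrm x$-velocity.

The two outgoing branches use guide $\mathrm x$-inputs $\pm\frac35$ at step $0$ and then coast. The two incoming branches coast and then use $\pm\frac35(1,-1,1)$ at steps $-6,-5,-4$. Unneeded branches are omitted. Corresponding vertices of two branches are $\frac35$ apart at $k=1$ and at $k=-4$, and at least $\frac65$ apart otherwise.

At $k=1$ both vertices are successors of the location. To reach the other branch's vertex at $k=-4$ from time $-5$ would require the $\mathrm x$-input $-\frac{14}{15}-\frac65$ or $\frac4{15}+\frac65$. Both exceed the input bound. So separation holds near locations.

*Edges.* Draw the machine in the plane with locations at rational points. Use smooth curves $\gamma_e$ of speed at least $20$ whose durations are positive multiples of six. Near its ends, each curve has the constant coasting velocity of its branch.

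Apart from the locations, allow only finitely many double crossings. Near each crossing, one strand moves horizontally and the other vertically, both at constant velocity, and both pass the crossing at half-integer times. These timing conditions can be met by enlarging the drawing and adjusting the speed between crossings.

For a large odd integer $\Lambda\ge L$, put
$$\Gamma_e(t)=\Lambda\,\gamma_e(t/\Lambda)+\beta_e(t/\Lambda).$$
Here $\beta_e$ is a fixed smooth function that vanishes near crossings. Near each end it equals the constant offset that makes $\Gamma_e$ agree with the coasting part of the branch. Then $\ddot\Gamma_e=O(1/\Lambda)$, and crossing times are still half-integers.

On every round other than the first and last, choose the guide inputs so that the guide matches $(\Gamma_e,\dot\Gamma_e)$ at both ends of the round. This is a system of two independent equations in three free inputs per axis. Its least-norm solution is $O(1/\Lambda)$, and is zero where $\Gamma_e$ is affine. Guide positions are within $O(1/\Lambda)$ of $\Gamma_e(k)$.

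For large $\Lambda$, two guide positions within distance $5$ must be on the same strand at nearby times, near a crossing, or near a location. The speed bound excludes the first case. At a crossing, each sample is at least $10$ away from the crossing along its own axis, which excludes the second. The third was treated above.

Finally, the free inputs on each edge are subject to rational linear equations and open conditions. They can therefore be perturbed to rational values. ∎

### C. Undecidability

**Theorem 2.** *For the two-axis double integrator (2) there are a rational box $\mathcal X$ and finite unions $\mathrm{Safe},\mathrm{Goal}\subset\mathbb R^2$ of open rational polygons with the following property. It is undecidable whether a given rational initial state has a run whose sampled positions satisfy $\mathrm{Safe}\ \mathbf U\ \mathrm{Goal}$.*

*Proof.* Let $R$ exceed the norms of all deviations in exact rounds whose registers lie in $[0,1]^2$. Take a separated track with at least $L$ rounds per edge. We choose $L$ below in terms of $R$ alone, and then choose $\eta$.

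The first round of each edge uses the multipliers of that edge. All other rounds use $(1,1)$. To a vertex with position $\bar p$ and index $k$ in its round, attach the open polygon
$$\bar p+\eta\,\{p:\ \|p\|<R,\ \mu_k\cdot p>0\}.$$
This is well defined at shared vertices, by fact 2 and because last rounds use $(1,1)$. At the start vertex, omit the condition on $\mu_0$.

In the first round of a test edge, add one more inequality:

- for $c_1=0$, require $p_3^{\mathrm x}>\frac3{32}$;
- for $c_2=0$, require $p_4^{\mathrm x}>\frac34$;
- for $c_i>0$, require the opposite strict inequality.

By (9) and Proposition 6, in an exact round the inequality holds if the test is true and fails if it is false, in both cases with margin at least $\frac1{32}$.

Let $\mathrm{Safe}$ be the union of the polygons, which are disjoint for small $\eta$. Let $\mathrm{Goal}$ be the polygon of the halting location. Given $(c_1,c_2)$, take as initial state the start vertex plus $\eta$ times the deviation (11), with registers (9). We show that it has a satisfying run exactly when the machine halts.

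*Halting implies feasibility.* Follow the computation along the track. Keep the saturated inputs at their nominal values. By fact 4, each free input can be chosen so that the next position slack equals a prescribed number $\tau$.

For $\tau=0$ all rounds are exact, all tests hold strictly, and all deviations have norm less than $R$. The computation is finite, so the last two properties persist for small $\tau>0$. All samples then lie in their polygons. The free inputs are admissible once $\eta$ is small, independently of the counters.

After reaching $\mathrm{Goal}$, brake to rest. One sufficiently large box $\mathcal X$ contains all these runs in its interior.

*Satisfying runs follow the track.* Suppose that up to some time the samples have stayed in the polygons of a path of the track. From (2), $v_k+v_{k+1}=2(p_{k+1}-p_k)$, so $\|v_k+v_{k+1}\|\le4R$.

In every round, each axis has two consecutive saturated steps of the same sign. Across them, the velocity deviation on that axis is monotone, so its middle value has size at most $2R$. The size grows by at most $4R$ per step. Hence $\|v_k\|\le26R$ so far.

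The next sample therefore lies within $27R\eta$ of the square of the current vertex. For small $\eta$, separation implies that it can be safe only in the polygon of a successor. By induction, a satisfying run follows a path of the track from the start to the halting location, with deviations bounded in terms of $R$.

*Satisfying runs compute correctly.* Let $D_j$ be the value of $-E_0$ in round $j$, and let $\Sigma_j$ be the sum of the slacks of that round. All slacks are nonnegative, and $D_0=0$. By (10) and fact 3, $(h_2/7)D_{j+1}=D_j+\Sigma_j$. Therefore $D_j\ge0$ and
$$D_j+\Sigma_j\le\tfrac27D_{j+1}.\tag{12}$$

The identities in Proposition 6 are linear, and they hold whenever $D_j$ and the slacks vanish. In an arbitrary round, their errors are thus linear combinations of $D_j$ and the slacks. By (12), these errors are at most $CD_{j+1}$, where $C$ depends only on the table.

Let $\epsilon_j$ be the distance between the actual registers at round $j$ and those obtained by applying the multipliers of the path exactly. Then $\epsilon_0=0$ and $\epsilon_{j+1}\le2\epsilon_j+CD_{j+1}$. With (12), this gives
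$$\epsilon_j\le C\sum_{i\ge0}(4/7)^iD_j\le3CD_j .$$

At the halting location the deviation is bounded, so $-E_0\le C'$ for a constant $C'$ that depends only on $R$. A test round $j$ is followed by at least $L-1$ further rounds. So (12) gives $D_{j+1}\le C'(2/7)^{L-1}$. The tested position differs from its exact value by at most
$$2\epsilon_j+CD_{j+1}\le7CC'(2/7)^{L-1}.$$
Choose $L$ so that this is less than $\frac1{32}$. By induction along the path, every test that the run passes is true. The path is therefore the computation of the machine, and the machine halts. ∎

For a fixed horizon, reaching $\mathrm{Goal}$ is decided by finitely many LPs. Hence no computable function of the initial state bounds the horizon needed for this task. The plant satisfies Assumption 1 axis by axis, so the only hypothesis of Theorem 1 that fails is $n=2$. Up to units, its dynamics are those of the maze experiment in [1], with a larger workspace and speed limit.

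## IX. Conclusion

For sampled double integrators with strict predicates and state constraints, exact temporal logic synthesis is decidable with one axis and undecidable with two. In the decidable case, a search over discrete plans and LPs becomes complete once lassos are replaced by damped lassos, and the feasible initial states can be computed exactly.

We have not settled decidability for three-state systems, for two-state systems that violate Assumption 1, or for the planar problem when collisions are also checked between samples. The complexity of the one-axis problem also remains open.
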